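# Convexity up to an Exponentially Small Error in Mixed-Integer Optimization with the High-Friction Isothermal Euler Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-integer problems constrained by the time-dependent, quasilinear isothermal Euler equations with friction for an ideal gas. The pipes are long, which is expressed by a small parameter $\mu$. They start in a stationary state and are controlled by smooth boundary flows that are positive, of order $\mu$, and ramp limited. We prove that the outlet pressure is concave in these controls, and that the sum of static and ram pressure at the inlet is convex, up to an error $e^{-c/\mu}$ that is independent of the time horizon. An error of at least $e^{-C/\mu}$ does occur. If the outlet quantity is constrained from below and the inlet quantity from above, cutting planes from simulations therefore solve the mixed-integer problem globally, for all small tolerances above an exponentially small threshold. No binary variables are added. For fixed integer decisions, the number of simulation rounds is linear in the number of variables and logarithmic in the inverse tolerance.

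*Key words and phrases.* Mixed-Integer Optimization, Simulation Based Optimization, Euler Equations, Hidden Convexity, Gas Transport.

## 1. Introduction

Operating a gas network requires discrete decisions, while the gas obeys a system of hyperbolic balance laws. Mixed-integer linear (MIP) solvers handle the former well and simulators handle the latter well. It is natural to ask whether the two can be combined into a global optimization method.

Gugat, Leugering, Martin, Schmidt, Sirvent, and Wintergerst [8] achieved this for stationary flow on trees. They proved that the stationary Euler equations make the outlet pressure of a pipe a concave function of its inlet pressure. Their method encloses this function between tangents and piecewise linear interpolants obtained from simulations. They name time-dependent partial differential equations as the next step.

This step meets two obstacles. First, the input of a pipe becomes a whole schedule, and piecewise linear enclosures grow exponentially with the number of its parameters. Tangents do not have this drawback, but their validity requires convexity. Second, convexity of a solution operator is usually derived from a maximum principle. The Euler equations do not provide one, because sound waves steepen and are reflected at the pipe ends.

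We show that in a long pipe these effects destroy only an exponentially small amount of convexity. Let the pipe have length $\ell$, diameter $D$, and friction factor $\lambda$, and suppose that $\mu=(2D/(\lambda\ell))^{1/2}$ is sufficiently small. We obtain three results.

1. Tangents overestimate the outlet pressure and underestimate the inlet momentum flux, up to $e^{-c/\mu}$ and at every instant of an arbitrarily long horizon (Theorem 1). Inertia and ram pressure are retained, and the equations are not discretized.
2. The order $1/\mu$ of the exponent is optimal. In particular, exact concavity fails for transient flow (Theorem 2).
3. A decomposition method that only uses tangents solves the corresponding mixed-integer problems globally, for small tolerances above $4e^{-c/\mu}$ (Theorem 3).

We assume an ideal gas, horizontal pipes, a stationary initial state, and smooth, positive, ramp limited boundary flows. Pressures enter the optimization model through inequalities. Thus, pipes may be joined through control valves, but junctions that enforce equal pressures are not covered.

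Section 2 describes the model and the algorithm and discusses earlier work. Section 3 contains the analysis of the Euler equations, and Section 4 that of the algorithm. Section 5 concludes.

## 2. Problem Statement and Algorithm

We first consider a single pipe. We measure lengths in units of $2D/\lambda$ and velocities in units of the constant speed of sound. Pressure then coincides with the density $\rho$. For a positive mass flux $q$, the isothermal Euler equations read

$$\rho_t+q_x=0,\qquad q_t+\Pi_x=-\frac{q^2}{\rho},\qquad \Pi:=\rho+\frac{q^2}{\rho},\qquad 0\le x\le L:=\mu^{-2}. \tag{1}$$

The momentum flux $\Pi$ is the sum of static and ram pressure, and $v=q/\rho$ is the Mach number. A pressure drop of order one corresponds to $v$ of order $\mu$. This is the usual high-friction scaling [2, 5].

We fix numbers $0<\underline\rho<\bar\rho$ and $0<\underline q<\bar q$. The constants $\gamma,\mu_0\in(0,1)$ below depend only on these four numbers and are chosen in Section 3.

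**Assumption 1.** *We have $\mu\le\mu_0$. For $t\le0$, the pipe is in a given smooth stationary state with flux $q^0$ and densities in $[\underline\rho,\bar\rho]$. The control is $u=(q(0,\cdot),q(L,\cdot))$. Both of its components belong to $C^\infty((-\infty,T])$, equal $q^0$ for $t\le0$, and satisfy*

$$\mu\underline q\le u_i\le\mu\bar q,\qquad |u_i'|\le\gamma\mu^2,\qquad |u_i''|\le\mu^2 .$$

Under these ramp limits, the inertia $q_t$ can be of the same order as the friction. A control can traverse its range in time $O(1/\mu)$, whereas sound needs time of order $1/\mu^2$ to cross the pipe.

A *flow* is a smooth solution of (1) with $\rho,q>0$ for such a control. It is *in range* up to time $\tau$ if $\Pi(0,t)\le2\bar\rho$ and $\rho(L,t)\ge\underline\rho/2$ for all $t\le\tau$. We will see that a flow can be continued as long as it is in range.

Given a flow with control $u$ and a second control $\tilde u$, the *linearization* $(\dot\rho,\dot q)$ is the solution of

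$$\dot\rho_t+\dot q_x=0,\qquad \dot q_t+\dot\rho_x+(1+\partial_x)(2v\dot q-v^2\dot\rho)=0 \tag{2}$$

that vanishes for $t\le0$ and has boundary fluxes $\tilde u-u$. We set $\dot\Pi=(1-v^2)\dot\rho+2v\dot q$. These quantities are linear in $\tilde u-u$.

Now let $\mathcal D$ be a finite set of pipes, each in its own units, and let $X\subset\mathbb R^n$ be a polytope.

**Assumption 2.** *For each $d\in\mathcal D$, the control $u_d(\cdot;y)$ and two continuous functions $p_d^{\rm in}(\cdot;y)$ and $p_d^{\rm out}(\cdot;y)$ depend affinely on $y$. For $y\in X$, Assumption 1 holds and the two functions take values in $[\underline\rho,\bar\rho]$.*

We consider the problem

$$\begin{aligned}
\min_y\quad& f^\top y\\
\text{s.t.}\quad& y\in X,\quad y_{\mathcal I}\in\mathbb Z^{|\mathcal I|},\\
& g_d^{\rm in}(t;y):=\Pi_d(0,t;y)-p_d^{\rm in}(t;y)\le0,\\
& g_d^{\rm out}(t;y):=p_d^{\rm out}(t;y)-\rho_d(L_d,t;y)\le0
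\qquad\text{for all } d\in\mathcal D,\ t\in[0,T_d].
\end{aligned} \tag{3}$$

Feasibility includes the existence of the flows up to $T_d$. Pressure decreases along each pipe by Proposition 1 below, so these constraints also bound it in the interior.

**Example 1.** Let each boundary flow be $q^0$ plus a linear combination of smooth steps with disjoint transition intervals, and let the node pressures be piecewise linear in time. The control bounds of Assumption 1 and the nodal mass balances are then finitely many linear constraints. Mixed-integer linear models of compressor stations, as used in [8], can be imposed on the parameters. The last two constraints of (3) say that pressure may be lowered between a node and a pipe inlet, and between a pipe outlet and a node.

**Definition 1** ($\varepsilon$-feasibility)**.** *A point is $\varepsilon$-feasible if it is feasible for (3) with the last two right-hand sides replaced by $\varepsilon$.*

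The subproblem for a pipe $d$ and a point $y^k\in X$ is a simulation. It runs until $T_d$ or until the first time $t^*$ at which some $g\in\{g_d^{\rm in},g_d^{\rm out}\}$ is at least $\varepsilon$. In the latter case, it returns the tangent $\hat g$ of $g(t^*;\cdot)$ at $y^k$. This is the affine function of $y$ obtained by replacing $\Pi$ with $\Pi+\dot\Pi$, or $\rho$ with $\rho+\dot\rho$. As in [8], we assume that subproblems are solved exactly.

**Algorithm 1** (Decomposition Method). For $k=0,1,2,\dots$:

1. Minimize $f^\top y$ subject to $y\in X$, integrality, and all cuts added so far.
2. If this master problem is infeasible, return "infeasible". Otherwise let $y^k$ be a solution.
3. Solve all subproblems at $y^k$. If none of them returns a tangent, return $y^k$.
4. Add the cut $\hat g(y)\le\varepsilon/2$ for each returned tangent $\hat g$.

We next relate this approach to the literature. The loop is Kelley's cutting plane method [10]. What is new is the validity of its cuts for (1). Buchheim, Kuhlmann, and Meyer [3] justify such cuts for semilinear elliptic equations, where a maximum principle is available. The methods in [8, 9] treat stationary gas flow. Those in [6, 16] only need Lipschitz continuity, but the iteration bound in [6, Theorem 3.7] is exponential in the number of arguments of a nonlinearity. Burlacu et al. [4] address a discretized transient problem by piecewise linear relaxations.

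Convexity of the friction term for a fixed flow direction is the basis of conic relaxations, which are in general not tight [15]. Misra, Vuffray, and Zlotnik [14] prove monotonicity of transient gas flow after omitting inertia. The distance between (1) and the model without inertia is estimated by powers of $\mu$ [5], so such a comparison does not give exponential bounds. We know of no earlier convexity result of this kind for (1).

Our proof borrows three ideas. Cumulative flows reveal concavity in the traffic models of Schmitt and Lygeros [17]. Sign conditions on Laplace invariants underlie the hyperbolic maximum principle of Agmon, Nirenberg, and Protter [1]. The variables $Y_\pm$ below follow Lax [11].

## 3. Convexity Results

Throughout this section we consider one pipe under Assumption 1. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $\underline\rho,\bar\rho,\underline q,\bar q$. We decrease $\mu_0$ whenever necessary. We write

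$$F\preceq G\quad\text{or}\quad G\succeq F\qquad\text{if}\qquad F\le G+Ce^{-c/\mu}.$$

This relation is preserved under multiplication by fixed powers of $\mu$. Functions are defined on $[0,L]\times(-\infty,\tau]$, so every characteristic can be traced back to an end of the pipe. No constant depends on $\tau$.

### 3.1. Characteristic Identities

For a given flow, define

$$D_\pm=\partial_t+(v\pm1)\partial_x,\qquad r_\pm=v\pm\ln\rho,\qquad P_\pm=\mp\partial_xr_\pm,$$

$$b_\pm=v\mp\tfrac12P_\pm,\qquad a_\pm=b_\pm\pm P_\mp .$$

Then $2v_x=P_--P_+$ and $2\partial_x\ln\rho=-P_+-P_-$. System (1) is equivalent to $D_\pm r_\pm=-v^2$. These equations and their $x$-derivatives give

$$D_\pm v=P_\mp-v^2,\qquad D_\pm\ln\rho=\mp P_\mp,\qquad D_\pm P_\pm=b_\pm(P_\mp-P_\pm). \tag{4}$$

The momentum equation becomes

$$(1+v)^2P_++(1-v)^2P_-=2v^2+2q_t/\rho. \tag{5}$$

Set $Y_\pm=e^{\pm v/2}P_\pm-\int_0^vse^{\pm s/2}\,ds$. By (4),

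$$D_\pm Y_\pm=e^{\pm v/2}b_\pm(v^2-P_\pm)=:F_\pm(Y_\pm,v). \tag{6}$$

If we write $(\dot\rho,\dot q)=(-w_x,w_t)$, then (2) becomes $\mathcal Lw=0$, where

$$\mathcal Lw=w_{tt}+2vw_{tx}-(1-v^2)w_{xx}+2(v+v_x)w_t+(v^2+2vv_x)w_x .$$

A comparison of coefficients using (4) shows that $\mathcal L=D_\pm D_\mp+a_\pm D_\mp+b_\pm D_\pm$ for both signs. Hence

$$(D_\pm+a_\pm)(D_\mp+b_\pm)=\mathcal L+h_\pm,\qquad h_\pm:=a_\pm b_\pm+D_\pm b_\pm=P_\mp+b_+b_--v^2. \tag{7}$$

The functions $h_\pm$ are the Laplace invariants of $\mathcal L$.

Let $v_1=\mu\underline q/(4\bar\rho)$ and $v_2=4\mu\bar q/\underline\rho$. We will show that flows in range satisfy

$$\underline\rho/2\le\rho\le2\bar\rho,\qquad \mu\underline q/2\le q\le2\mu\bar q,\qquad 0\le Y_\pm\le v_2^2. \tag{8}$$

These bounds imply $v_1\le v\le v_2$ and

$$P_\pm=Y_\pm+\tfrac12v^2+O(\mu^3),\qquad c\mu^2\le P_\pm,\,h_\pm\le C\mu^2,\qquad a_\pm,\,b_\pm=v+O(\mu^2). \tag{9}$$

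Moreover, for $(Y,v)\in[0,v_2^2]\times[v_1,v_2]$ we have

$$F_\pm=v(\tfrac12v^2-Y)+O(\mu^4),\qquad \partial_YF_\pm=-v+O(\mu^2),\qquad \partial_vF_\pm=O(\mu^2). \tag{10}$$

### 3.2. An Approximate Maximum Principle

In this subsection we assume (8). The *left half* of the pipe is $x\le L/2$ and the *right half* is $x>L/2$. The characteristics of $D_+$ enter at $x=0$, and their *far half* is the right one. Those of $D_-$ enter at $x=L$, and their far half is the left one.

Let $A_\pm F$ and $B_\pm F$ be the solutions $z$ of

$$(D_\pm+a_\pm)z=F\qquad\text{and}\qquad(D_\pm+b_\mp)z=F,$$

respectively, that vanish at the entry. They are integrals of $F$ along backward characteristics. The weight at time lag $s\le2L$ lies between $e^{-C\mu s}$ and $e^{-c\mu s}$. We use three consequences.

- **(T1)** The operators preserve nonnegativity and have norm at most $C/\mu$ for the supremum norm. Changing the coefficient by $O(\mu^2)$ changes the weights by a bounded factor. In particular, $cA_\pm F\le B_\pm F\le CA_\pm F$ for $F\ge0$.
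- **(T2)** A nonzero entry value of $z$ is transported with a weight in $(0,1]$. On the far half this weight is at most $e^{-c/\mu}$.
- **(T3)** For fixed $\vartheta>0$ and $0\le F\le C/\mu$, we have $\mu^2A_\pm A_\pm F\preceq\vartheta A_\pm F$, and likewise for $B_\pm$. The constants hidden in $\preceq$ depend on $\vartheta$.

To see (T3), note that the weight of $A_\pm A_\pm$ is $s$ times that of $A_\pm$. Lags $s\le\vartheta\mu^{-2}$ give the main term, and larger lags have exponentially small weight.

Define the positive operator

$$Kw=\begin{cases}B_+A_-(h_-w)&\text{on the left half},\\ B_-A_+(h_+w)&\text{on the right half}.\end{cases}$$

**Lemma 1.** *Assume (8) and let $\eta\ge0$.*

*(a) If $w$ is a bounded Borel function and $w\ge Kw-\eta$, then $w\ge-C\mu^{-2}\eta$.*

*Now let $w$ be smooth with $S:=\sup(|w|+|w_x|+|w_t|)<\infty$.*

*(b) If $\mathcal Lw\ge-\eta$ and $w\ge0$ at both ends, then $w\ge-C\mu^{-4}\eta-Ce^{-c/\mu}S$.*

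*(c) If $|\mathcal Lw|\le\eta$ and $w=0$ at both ends, then $S\le C\mu^{-4}\eta$.*

*Proof.* (a) The function $\psi=1+x/L$ satisfies $\mathcal L\psi\ge c\mu^4$ and $(D_\mp+b_\pm)\psi\ge0$. On the left half we have $A_-1\ge c/\mu$, so (7) gives

$$(D_++b_-)\psi\ge A_-(h_-\psi)+c\mu^3 .$$

Thus $\psi-K\psi$ equals one at $x=0$ and satisfies $(D_++b_-)(\psi-K\psi)\ge c\mu^3$. Since $b_-\le C\mu$, it is at least $c\mu^2$. The right half is treated in the same way. Hence $K\psi\le(1-c\mu^2)\psi$. The number $m=\max\{0,\sup(-w/\psi)\}$ therefore satisfies $m\le(1-c\mu^2)m+\eta$.

(b) The functions $z_\pm=(D_\mp+b_\pm)w$ solve $(D_\pm+a_\pm)z_\pm=h_\pm w+\mathcal Lw$. On the far half, this gives

$$z_\pm\ge A_\pm(h_\pm w)-C\eta/\mu-Ce^{-c/\mu}S .$$

The boundary values imply $w\ge B_\mp z_\pm$, and this integral stays in the same half. Now apply (a).

(c) Applying (b) to $\pm w$ gives $|w|\le R:=C\mu^{-4}\eta+Ce^{-c/\mu}S$. By (T1) and (T2), we have $|z_\pm|\le CR$ at the end where the characteristics of $D_\pm$ leave. At both ends, $z_\pm=(v\mp1)w_x$, so $|z_+|$ and $|z_-|$ are comparable there. Hence $|z_\pm|\le CR$ also holds at the entry, and then everywhere. Thus $S\le CR$, and the exponential term can be absorbed. ∎

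### 3.3. A Priori Bounds

We use the classical theory of one-dimensional hyperbolic boundary value problems [13]. Suppose that the boundaries are noncharacteristic and that the boundary conditions determine the entering Riemann invariants. Then smooth compatible data have a unique local smooth solution. It can be continued as long as its values remain in a compact subset of the state space and its first derivatives remain bounded. This applies in the region $\rho>0$, $0<v<1$, because $\partial q/\partial r_\pm=\rho(1\pm v)/2\neq0$.

**Proposition 1.** *For sufficiently small $\gamma$ and $\mu_0$, every flow in range satisfies (8) and $|\partial_xY_\pm|\le C\mu^2$. Its pressure decreases in $x$, and it can be continued as long as it is in range.*

*Proof.* The stationary state has $P_\pm=v^2/(1\pm v)$, so it satisfies the bounds on $q$ and $Y_\pm$ strictly. These bounds imply $P_\pm>0$. Hence $\rho$ decreases in $x$, and the density bounds in (8) follow because the flow is in range. By continuity, it suffices to assume (8) up to some time and to improve the bounds on $q$ and $Y_\pm$ up to that time.

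Differentiating the momentum equation in $t$ gives $\mathcal Lq=0$. Since $\mathcal L1=0$, Lemma 1(b) yields $\mu\underline q\preceq q\preceq\mu\bar q$. This improves the bounds on $q$.

Next, fix a time $t_0$ and an end of the pipe. Let $q_*$ and $v_*$ be the values there at time $t_0$, and let $\xi$ be the distance from this end. For $t\le t_0$, put

$$E=\exp\big(\gamma\mu(t-t_0)-C_1\sqrt\gamma\,\mu\,\xi\big).$$

If $C_1$ is a large constant and $\mu$ is small in terms of $\gamma$, then

$$\mathcal LE\le\big(C\gamma\mu^2-\tfrac12C_1^2\gamma\mu^2+CC_1\sqrt\gamma\,\mu^3\big)E\le0 .$$

For a large constant $C_2$, the functions $C_2\mu(1-E)\pm(q-q_*)$ are nonnegative at both ends. At $\xi=0$ this follows from $|q-q_*|\le\mu\min\{\gamma\mu(t_0-t),\bar q\}$, and at $\xi=L$ from $E\le1/2$. Lemma 1(b) gives $|q-q_*|\preceq C_2\mu(1-E)$.

Trace back the characteristic that leaves the pipe at the chosen point. At lag $s$ we have $\xi\le2s$, and $\ln\rho$ has changed by $O(\mu^2s)$. Therefore $|v-v_*|\preceq C(\sqrt\gamma+\mu)\mu^2s$. By (6) and (10), the corresponding variable $Y$ satisfies

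$$|Y-\tfrac12v_*^2|\preceq C\int_0^\infty e^{-c\mu s}\mu^4\big((\sqrt\gamma+\mu)s+1\big)\,ds\le C(\sqrt\gamma+\mu)\mu^2$$

at the chosen point. By (5) and (9), we also have $Y_++Y_-=v_*^2+O((\gamma+\mu)\mu^2)$ there. So the entering variable obeys the same estimate.

These constants do not depend on $\gamma$. We choose first $\gamma$ and then $\mu_0$ so small that all entry values of $Y_\pm$ lie in $[v_1^2/4,\,3v_2^2/4]$. By (10), this interval is invariant under (6). This proves (8).

Finally, let $S$ be the supremum of $|\partial_xY_+|$ and $|\partial_xY_-|$. Differentiating (6) gives

$$D_\pm\partial_xY_\pm=-(v+O(\mu^2))\,\partial_xY_\pm+O(\mu^4).$$

Hence $|\partial_xY_\pm|\le e^{-c/\mu}S+C\mu^3$ where the characteristics leave. Now differentiate (5) in $t$ at the ends, and use $|u_i''|\le\mu^2$ and $\partial_tY_\pm=-(v\pm1)\partial_xY_\pm+O(\mu^3)$. This bounds the entry values by $Ce^{-c/\mu}S+C\mu^2$. Thus $S\le Ce^{-c/\mu}S+C\mu^2$, and so $S\le C\mu^2$. Continuation follows from (4), (8), and (9). ∎

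### 3.4. The Tangent Inequalities

Consider two flows $(\rho,q)$ and $(\tilde\rho,\tilde q)$ that are in range up to time $\tau$. All operators refer to the first flow, and $\delta$ denotes differences, such as $\delta v=\tilde v-v$. The only nonlinear term in (1) has the remainder

$$\sigma:=\frac{\tilde q^2}{\tilde\rho}-\frac{q^2}{\rho}-(2v\,\delta q-v^2\delta\rho)=\tilde\rho\,(\delta v)^2\ge0 .$$

Let $\omega(x,t)=\int_0^t(\dot q-\delta q)(x,s)\,ds$ be the linearization error of the cumulative flow. By (1) and (2),

$$\omega_x=\delta\rho-\dot\rho,\qquad \mathcal L\omega=\sigma+\sigma_x,\qquad \omega(0,t)=\omega(L,t)=0. \tag{11}$$

Friction contributes the term $\sigma$, which has a sign. Ram pressure contributes $\sigma_x=(D_+\sigma-D_-\sigma)/2$, which has none and is not bounded pointwise by $\sigma$. The next lemma controls it after integration along characteristics. Define the nonnegative functions

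$$\Sigma=A_-\sigma,\qquad \Omega=B_+\Sigma,\qquad \chi=\tfrac12B_+\sigma .$$

**Lemma 2.** *Fix $\vartheta\in(0,1)$ and let $\mu\le\vartheta$. The following holds with constants $C$ and $C_3$ that are independent of $\vartheta$.*

*(a) On the far half of $D_\pm$, we have $A_\pm|D_\mp\sigma|\preceq C\mu A_\pm\sigma$.*

*(b) On the left half, we have $\chi\preceq C_3\big((D_-+a_-)\Omega+\Sigma\big)+C\vartheta\,\Omega$.*

*Proof.* (a) The characteristic derivatives of the second flow are $D_\pm+\delta v\,\partial_x$. We subtract (4) and (6) for the two flows. Using (10) and Proposition 1, we obtain

$$|D_\mp\delta v|\le C(|\delta Y_\pm|+\mu|\delta v|),\qquad D_\pm\delta Y_\pm=-(v+O(\mu^2))\,\delta Y_\pm+O(\mu^2)\,\delta v. \tag{12}$$

By Young's inequality,

$$(D_\pm+a_\pm)(\delta Y_\pm)^2\le-c\mu(\delta Y_\pm)^2+C\mu^3\sigma .$$

We integrate this and use $(\delta Y_\pm)^2\ge0$ and (T2). This gives $A_\pm\big((\delta Y_\pm)^2\big)\preceq C\mu^2A_\pm\sigma$ on the far half. Since $D_\mp\tilde\rho=O(\mu^2)$, the first part of (12) implies

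$$|D_\mp\sigma|\le C|\delta v|\,(|\delta Y_\pm|+\mu|\delta v|)\le C\mu\sigma+C\mu^{-1}(\delta Y_\pm)^2. \tag{13}$$

This proves (a).

(b) We first show that $\Sigma$ varies slowly along the characteristics of $D_+$. Apply $D_+$ to $(D_-+a_-)\Sigma=\sigma$ and use $D_+D_--D_-D_+=v_x(D_+-D_-)$. This yields

$$(D_-+a_-+v_x)D_+\Sigma=D_+\sigma+v_x\sigma-(D_+a_-+v_xa_-)\Sigma .$$

By (4) and Proposition 1, both $v_x$ and $D_+a_-$ are $O(\mu^2)$. At $x=L$ we have $D_+\Sigma=O(\sigma)$. Hence (a) and (T1)–(T3) give, on the left half,

$$|D_+\Sigma|\preceq CA_-\big(|D_+\sigma|+\mu^2\sigma+\mu^2\Sigma\big)\preceq C\vartheta\,\Sigma .$$

Now let $Z=(D_-+b_+)\Omega+\Sigma$. At $x=0$ we have $\Omega=0$ and $(1+v)\Omega_x=\Sigma$, so $Z=2v\Sigma/(1+v)\ge0$ there. The lower signs in (7) give $(\mathcal L+h_-)\Omega=\sigma$. The upper signs then give, on the left half,

$$(D_++a_+)Z=\sigma+(h_+-h_-)\Omega+(D_++a_+)\Sigma\succeq\sigma-C\mu^2\Omega-C\vartheta\,\Sigma .$$

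By (T1) and (T3), we have $A_+\Sigma\le C\Omega$ and $\mu^2A_+\Omega\preceq C\vartheta\Omega$. Integration therefore yields $A_+\sigma\preceq Z+C\vartheta\Omega$. The claim follows from $\chi\le C_3A_+\sigma$ and $b_+-a_-=O(\mu^2)$. ∎

We can now prove the main result.

**Theorem 1.** *There are $\gamma,\mu_0,c_0>0$, depending only on $\underline\rho,\bar\rho,\underline q,\bar q$, such that the following holds under Assumption 1. Let two flows be in range up to time $\tau$, and let $\Delta=e^{-c_0/\mu}$. Then, for all $t\le\tau$,*

$$\tilde\rho(L,t)\le\rho(L,t)+\dot\rho(L,t)+\Delta,\qquad \tilde\Pi(0,t)\ge\Pi(0,t)+\dot\Pi(0,t)-\Delta .$$

*Proof.* Set $z_\pm=(D_\mp+b_\pm)\omega\mp\sigma/2$. By (7) and (11),

$$(D_\pm+a_\pm)z_\pm=h_\pm\omega+(1\mp\tfrac12a_\pm)\sigma\mp\tfrac12D_\mp\sigma . \tag{14}$$

The boundary conditions in (11) give

$$\omega+\chi=B_+z_-,\qquad \omega=B_-(z_++\sigma/2). \tag{15}$$

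Since $|\sigma+\sigma_x|\le C$, Lemma 1(c) shows that $|z_\pm|\le C\mu^{-4}$. By (T2) and Lemma 2(a), it follows that

$$z_\pm\succeq A_\pm(h_\pm\omega)+\tfrac12A_\pm\sigma\qquad\text{on the far half of }D_\pm. \tag{16}$$

We will apply Lemma 1(a) to the corrected function

$$w=\omega+\mathbf 1\cdot(\chi-\Omega/4),$$

where $\mathbf 1$ is the indicator of the left half. Below, $\vartheta$ is fixed so small that the finitely many terms with a factor $C\vartheta$ can be absorbed as stated.

*Right half.* We have $\omega\ge w-\chi$ everywhere. By (T1) and (T3), $A_+(h_+\chi)\preceq C\vartheta A_+\sigma$. Hence (16) gives

$$z_+\succeq A_+(h_+w). \tag{17}$$

By (15), we obtain $w\succeq Kw$ on the right half.

*Left half.* We use Lemma 2(b), $\chi\ge0$, and $c\mu^2\le h_-\le C\mu^2$. The term $h_-\Omega/4$ absorbs $C\vartheta\mu^2\Omega$. So there is a constant $C_4$ with

$$h_-(\chi-\Omega/4)\preceq C_4\mu^2\big((D_-+a_-)\Omega+\Sigma\big).$$

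Moreover, $A_-(\mathbf 1\,(D_-+a_-)\Omega)\le\Omega$. Indeed, the integral equals $\Omega$ minus a positive multiple of a value of $\Omega$ at $x=L/2$. Together with (T3), this gives

$$A_-\big(\mathbf 1\,h_-(\chi-\Omega/4)\big)\preceq C\mu^2\Omega+C\vartheta\,\Sigma .$$

Inserting this into (16) yields

$$z_-\succeq A_-(h_-w)+\tfrac38\Sigma-C\mu^2\Omega . \tag{18}$$

We apply $B_+$ and use (15) and (T3). On the left half we obtain

$$w=B_+z_--\tfrac14\Omega\succeq Kw+(\tfrac18-C\vartheta)\,\Omega\ge Kw .$$

*Boundary values.* Lemma 1(a) now gives $w\succeq0$ on the whole pipe. At $x=L$, inequality (17) implies

$$(v-1)\omega_x=z_++\sigma/2\succeq0 .$$

Thus $\tilde\rho-\rho-\dot\rho=\omega_x\preceq0$ at the outlet.

At $x=0$ we have $\Omega=0$, so (18) gives $z_-=(1+v)\omega_x+\sigma/2\succeq0$. Since $\dot q=\delta q$ there,

$$\tilde\Pi-\Pi-\dot\Pi=(1-v^2)\omega_x+\sigma\ge(1-v)z_-\succeq0 .$$

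Finally, $Ce^{-c/\mu}\le e^{-c_0/\mu}$ for $c_0=c/2$ and small $\mu_0$. ∎

**Corollary 1.** *Suppose that finitely many controls have flows up to time $T$ with $\Pi_j(0,t)\le\bar\rho$ and $\rho_j(L,t)\ge\underline\rho$. Then every convex combination $\sum_j\alpha_ju_j$ of these controls has a flow up to time $T$, and*

$$\rho(L,t)\ge\sum_j\alpha_j\rho_j(L,t)-\Delta,\qquad \Pi(0,t)\le\sum_j\alpha_j\Pi_j(0,t)+\Delta .$$

*Proof.* As long as the new flow is in range, we linearize at it and average the inequalities of Theorem 1. The linear terms cancel, which gives the stated bounds. These keep the flow strictly in range, so it continues up to $T$ by Proposition 1. ∎

### 3.5. Optimality of the Exponent

The error in Theorem 1 cannot be removed. A short wave steepens near the inlet, and an exponentially small part of this effect reaches the outlet.

**Theorem 2.** *Suppose that Assumption 1 holds with $T\ge2L$, and let $(\rho,q)$ be the stationary flow. There is a second flow, in range up to time $2L$, such that*

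$$\Delta_*:=\max_{0\le t\le2L}\,(\tilde\rho-\rho-\dot\rho)(L,t)\ge e^{-C/\mu}.$$

*Proof.* Fix a smooth function $\varphi$ with values in $[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. Keep the outlet flow and change the inlet flow by $\pm c\mu^2s^2\varphi(t/s)$. For small $c$ and $s$ and a suitable sign, this control satisfies Assumption 1. We write $\Lambda$ for quantities $e^{C/\mu}$ that are independent of $s$ and may grow from line to line. The number $s\le\Lambda^{-1}$ is chosen at the end.

While the second flow is in range, $D_\pm\delta r_\pm=O(\mu)\,\delta v$. At each end, the entering difference is at most $C$ times the leaving one plus $Cs^2$. Up to time $2L$, a characteristic undergoes a bounded number of reflections. Gronwall's inequality thus gives $|\delta r_\pm|\le\Lambda s^2$. In particular, the flow stays in range up to time $2L$, and $\sigma\le\Lambda s^4$.

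Let $t=t_0(x)$ be the characteristic of $D_+$ through the origin. All differences and linearized quantities vanish for $t\le t_0(x)$. Consider the strip

$$t_0(x)\le t\le t_0(x)+s,$$

which is a union of characteristics of $D_+$. Let $m\ge0$ be the maximum of $\omega$ on it. A characteristic of $D_-$ spends at most time $s$ in the strip. We distinguish two cases.

(i) From a point with $x\le L-s$, the backward characteristic of $D_-$ reaches the curve $t=t_0(x)$. By (12) and (13), we have $|\delta Y_-|\le\Lambda s^3$ and $|D_+\sigma|\le\Lambda s^4$ along it. So (14) gives $z_-\le Csm+\Lambda s^5$.

(ii) For $x>L-s$, the characteristic may start at the outlet, where $z_-=(1+v)\omega_x+\sigma/2\le2\Delta_*+\Lambda s^4$. Proposition 1 gives $|\delta Y_-|\le Cs$ in the strip, and hence $|D_+\sigma|\le\Lambda s^3$. So $z_-\le2\Delta_*+Csm+\Lambda s^4$.

By (15), it follows that $\omega+\chi\le CLsm+Cs\Delta_*+\Lambda s^5$ on the strip. Since $\chi\ge0$ and $Ls$ is small, we obtain $m\le Cs\Delta_*+\Lambda s^5$. At the outlet $\omega$ vanishes, so

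$$\chi(L,t_0(L)+s)\le Cs\Delta_*+\Lambda s^5. \tag{19}$$

It remains to bound $\chi$ from below. At the point $(0,s)$ we have $|\delta q|=c\mu^2s^2$ and $|\delta r_-|\le\Lambda s^3$. Since $|\delta q|\le C(|\delta v|+|\delta r_-|)$, we get $|\delta v|\ge c\mu^2s^2$ there. By (12) and case (i), $|D_+\delta v|\le\Lambda s^2$ near the inlet. Hence $\sigma\ge\Lambda^{-1}s^4$ on an initial piece of length $\Lambda^{-1}$ of the characteristic through $(0,s)$. This shows that $\chi(L,t_0(L)+s)\ge\Lambda^{-1}s^4$.

We now fix $\Lambda$ large enough for all preceding estimates and take $s=\Lambda^{-3}$. Then (19) gives $\Delta_*\ge c\Lambda^{-10}$. ∎

## 4. Convergence Results

We return to Problem (3) and set $\Delta=\max_{d\in\mathcal D}e^{-c_0/\mu_d}$. We first bound the slopes of the cuts.

**Lemma 3.** *The objective and all tangents at flows in range vary over $X$ by at most*

$$G:=\bar\rho+\max_{y,y'\in X}f^\top(y-y')+C\max_{d\in\mathcal D}\mu_d^{-4}(1+T_d).$$

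*Proof.* Let $w=\int_0^t\dot q\,ds$, so that $\mathcal Lw=0$ and $\dot\rho=-w_x$. Let $V$ be affine in $x$ with the same boundary values as $w$. For $y\in X$, Assumption 1 gives $|V_x|+|\mathcal LV|\le C(1+T_d)$. Now apply Lemma 1(c) to $w-V$, and use that $p_d^{\rm in}$ and $p_d^{\rm out}$ lie in $[\underline\rho,\bar\rho]$. ∎

A *round* consists of one subproblem for each pipe.

**Theorem 3.** *Suppose that Assumption 2 holds and that $4\Delta\le\varepsilon\le\underline\rho/4$.*

*(a) Algorithm 1 stops after finitely many iterations. It either reports correctly that (3) is infeasible, or it returns an $\varepsilon$-feasible point whose objective value is at most that of every feasible point.*

*(b) If the integer variables are fixed, a variant of the algorithm needs at most $\lceil3n\ln(4G/\varepsilon)\rceil$ rounds. It either reports infeasibility correctly, or it returns an $\varepsilon$-feasible point whose objective value exceeds that of any feasible point by at most $\varepsilon$.*

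*Proof.* Until a simulation is stopped, its flow is strictly in range because $\varepsilon\le\underline\rho/4$. By Proposition 1, the subproblems are thus well defined. The flows of a feasible point $y$ are in range as well. Hence Theorem 1 shows that every tangent generated at $y^k$ satisfies

$$\hat g(y)\le g(t^*;y)+\Delta\le\varepsilon/4,\qquad \hat g(y^k)\ge\varepsilon. \tag{20}$$

(a) By (20), each master problem is a relaxation of (3). This proves the claims about the output. By Lemma 3, the tangents have a common Lipschitz constant on the polytope $X$. A tangent generated at $y^k$ is at least $\varepsilon$ there and at most $\varepsilon/2$ at all later iterates. So the iterates are uniformly separated, and the compact set $X$ contains only finitely many of them.

(b) We use the center of gravity method [12]. Replace $X$ by its slice for the fixed integer values, and measure volumes in the affine hull of this slice. The case of an empty slice or a single point is trivial.

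In each round, solve the subproblems at the centroid $y^k$ of the current polytope. If a tangent is returned, add its cut. Otherwise, record $y^k$ and add the cut $f^\top y\le f^\top y^k$. Stop if the volume becomes zero or the stated number of rounds is reached. Return the best recorded point, or "infeasible" if there is none.

By Grünbaum's theorem [7], every closed halfspace that contains the centroid of a convex body contains at least the fraction $1/e$ of its volume. So each round multiplies the volume by at most $1-1/e$.

Let $y^*$ be feasible, and suppose that no recorded point has value at most $f^\top y^*+\varepsilon$. By (20) and Lemma 3, the set

$$y^*+\frac{\varepsilon}{4G}(X-y^*)$$

satisfies all cuts. Its relative volume is at least $(\varepsilon/(4G))^n$. Since $(1-1/e)^3<1/e$, this is impossible after the stated number of rounds. ∎

Two remarks are in order. First, the master problems contain only the integer variables of (3). The binary variables that [8] introduces for piecewise linear interpolants are not needed, because the pipe constraints are inequalities in the convex direction. Second, the inlet constraint concerns $\Pi$ and not the static pressure. It implies the same bound for the static pressure, with a margin $q^2/\rho=O(\mu^2)$. We do not claim Theorem 1 for the static inlet pressure.

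## 5. Conclusions

We extended the approach of [8] to the time-dependent isothermal Euler equations with one-sided pressure constraints. For long pipes with positive, ramp limited flows, tangents from simulations are globally valid up to an exponentially small error, and the order of the exponent is optimal. Above this error level, the constraints in (3) can be treated as convex constraints.

The results are asymptotic, since we have not computed $\gamma$, $\mu_0$, and $c_0$. A pipe with $\ell=100$ km, $D=1$ m, and $\lambda=0.01$ has $\mu\approx0.045$. Deciding how small the error is at this value requires explicit constants or a numerical study. Our analysis also leaves open the cases of a pressure dependent compressibility factor, of vanishing or reversing flows, and of junctions without control valves.

## References

[1] S. Agmon, L. Nirenberg, and M. H. Protter. "A maximum principle for a class of hyperbolic equations and applications to equations of mixed elliptic-hyperbolic type." In: *Comm. Pure Appl. Math.* 6 (1953).

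[2] J. Brouwer, I. Gasser, and M. Herty. "Gas pipeline models revisited: model hierarchies, nonisothermal models, and simulations of networks." In: *Multiscale Model. Simul.* 9 (2011).

[3] C. Buchheim, R. Kuhlmann, and C. Meyer. "Combinatorial optimal control of semilinear elliptic PDEs." In: *Comput. Optim. Appl.* 70 (2018).

[4] R. Burlacu, H. Egger, M. Groß, A. Martin, M. E. Pfetsch, L. Schewe, M. Sirvent, and M. Skutella. "Maximizing the storage capacity of gas networks: a global MINLP approach." In: *Optim. Eng.* 20 (2019).

[5] H. Egger and J. Giesselmann. "Stability and asymptotic analysis for instationary gas transport via relative energy estimates." In: *Numer. Math.* 153 (2023).

[6] J. Grübel, R. Krug, M. Schmidt, and W. Wollner. *A successive linear relaxation method for MINLPs with multivariate Lipschitz continuous nonlinearities.* arXiv:2208.06444.

[7] B. Grünbaum. "Partitions of mass-distributions and of convex bodies by hyperplanes." In: *Pacific J. Math.* 10 (1960).

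[8] M. Gugat, G. Leugering, A. Martin, M. Schmidt, M. Sirvent, and D. Wintergerst. "Towards simulation based mixed-integer optimization with differential equations." In: *Networks* 72 (2018).

[9] O. Habeck, M. E. Pfetsch, and S. Ulbrich. "Global optimization of mixed-integer ODE constrained network problems using the example of stationary gas transport." In: *SIAM J. Optim.* 29 (2019).

[10] J. E. Kelley. "The cutting-plane method for solving convex programs." In: *J. Soc. Indust. Appl. Math.* 8 (1960).

[11] P. D. Lax. "Development of singularities of solutions of nonlinear hyperbolic partial differential equations." In: *J. Math. Phys.* 5 (1964).

[12] A. Yu. Levin. "On an algorithm for the minimization of convex functions." In: *Soviet Math. Dokl.* 6 (1965).

[13] T.-T. Li and W.-C. Yu. *Boundary Value Problems for Quasilinear Hyperbolic Systems.* Duke University Mathematics Series V, 1985.

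[14] S. Misra, M. Vuffray, and A. Zlotnik. *Monotonicity properties of physical network flows and application to robust optimal allocation.* arXiv:2007.10271.

[15] E. Raheli, Y. Werner, and J. Kazempour. *Flexibility of integrated power and gas systems: gas flow modeling and solution choices matter.* arXiv:2311.05744.

[16] M. Schmidt, M. Sirvent, and W. Wollner. "A decomposition method for MINLPs with Lipschitz continuous nonlinearities." In: *Math. Program.* 178 (2019).

[17] M. Schmitt and J. Lygeros. *An exact convex relaxation of the freeway network control problem with controlled merging junctions.* arXiv:1710.09216.
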